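\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator\sgn{sgn}
\DeclareMathOperator\capa{cap}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}

\title{Generic ranks of ReLU neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that, in high dimension, the number of general points on which a ReLU network of fixed odd width can fit arbitrary real responses is asymptotically its number of weights. More precisely, a two-layer network with an odd number $d$ of hidden neurons fits all responses on a Zariski-general sample $s_1,\dots,s_n\in\R^p$ whenever
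\[
n\le dp-C\,3^d\log p,
\]
where $C$ is an absolute constant. This is impossible on every sample if $n>d(p+1)+1$, and it was previously known for $n\le\lfloor d/4\rfloor p$. No distributional or separation assumption is made on the sample. When $p$ is slightly larger than a power of two, we obtain an asymptotically sharp bound for all odd $d=o(p)$. For networks with $k\ge3$ layers of width $d$, $q$ outputs, and $m$ weights, we show that $nq\le(1-\varepsilon)m-O_{q,\varepsilon}(d^2)$ suffices once $d$ is large. This determines, up to lower-order terms, the generic rank asked for by Lim, Micha\l ek, and Qi. The proof reduces interpolation to a Borsuk--Ulam theorem for products of spheres, which we establish using Morava $E$-theory.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\sigma(x)=\max(0,x)$ be the ReLU activation, applied to vectors entry by entry. A \emph{$k$-layer neural network of width $d$} is a map
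\begin{equation}\label{eq:net}
\nu_\theta=\varphi_k\circ\sigma\circ\varphi_{k-1}\circ\dots\circ\sigma\circ\varphi_1:\R^p\to\R^q,
\end{equation}
where $\varphi_1:\R^p\to\R^d$, $\varphi_2,\dots,\varphi_{k-1}:\R^d\to\R^d$, and $\varphi_k:\R^d\to\R^q$ are affine. The coefficients of these maps are the \emph{weights} $\theta\in\Theta=\R^m$, where
\begin{equation}\label{eq:m}
m=(p+1)d+(k-2)(d+1)d+(d+1)q.
\end{equation}
Given a sample $s_1,\dots,s_n\in\R^p$ and responses $t_1,\dots,t_n\in\R^q$, least-squares training is the problem
\begin{equation}\label{eq:erm}
\inf_{\theta\in\Theta}\;\sum_{i=1}^n\lVert t_i-\nu_\theta(s_i)\rVert^2 .
\end{equation}

Lim, Micha\l ek, and Qi \cite{LMQ} showed that the infimum in \eqref{eq:erm} need not be attained. The difficulty disappears if the network is large enough to solve
\begin{equation}\label{eq:interp}
\nu_\theta(s_i)=t_i,\qquad i=1,\dots,n,
\end{equation}
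for all responses. By analogy with tensors, they asked for the \emph{generic rank}, the least $k$ for which \eqref{eq:interp} is solvable for a dense set of responses. For two-layer networks, the corresponding question about the width is the problem of \emph{memory capacity}, which goes back to Cover \cite{Cover} and Baum \cite{Baum}. A necessary condition is $m\ge nq$. One would like to know whether this count is essentially sufficient, as the analogous count is for complex symmetric tensors \cite{AH}.

For general samples the answer has been known up to constant factors. Take $k=2$ and $q=1$. Bubeck, Eldan, Lee, and Mikulincer \cite{BELM}, extending Baum's construction for binary responses, showed that $d=4\lceil n/p\rceil$ ReLU neurons suffice for a sample in general position. Madden and Thrampoulidis \cite{MT} showed that about $2n/p$ neurons suffice for a generic sample if the activation is, on some interval, analytic and not a polynomial of low degree. For deeper ReLU networks, Yun, Sra, and Jadbabaie \cite{YSJ} matched the parameter count up to a constant factor. For random samples, Montanari and Zhong \cite{MZ} matched it up to logarithmic factors in the regime where the network may be linearized.

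The factor two is a natural barrier. The standard argument finds an open set of responses that can be fitted, and writes an arbitrary response as a multiple of the difference of two of them. This doubles the width, just as in the bound of Blekherman and Teitler \cite{BT} for tensor rank. Over $\R$ one cannot simply omit the doubling, since a set with nonempty interior need not be dense.

We will show that the doubling is nevertheless unnecessary. For example, three ReLU neurons fit all real responses on $3p-O(\log p)$ general points of $\R^p$, and they cannot do so on any $3p+5$ points. For a numerical example take $p=1066$ and $d=21$. The bound of \cite{BELM} gives $5330$ points, Theorem~\ref{thm:two2} gives $21283$, and no sample with more than $22408$ points is possible.

The exceptional samples in our results lie in an algebraic hypersurface. So the results hold with probability one for every joint density of $(s_1,\dots,s_n)$, however clustered or ill-conditioned, and they hold for all responses simultaneously.

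\section{Geometry of interpolation by neural networks}\label{sec:setup}

We use the notation of \cite{LMQ}. The \emph{design matrix} $S\in\R^{n\times p}$ has rows $s_1^\tp,\dots,s_n^\tp$. The \emph{weights map} $\psi_k:\Theta\to\R^{n\times q}$ sends $\theta$ to the matrix with rows $\nu_\theta(s_1)^\tp,\dots,\nu_\theta(s_n)^\tp$, and $\psi_k(\Theta)$ is the \emph{image of weights}. A statement holds for \emph{general} $S$ if it holds outside the zero set of a nonzero polynomial on $\R^{n\times p}$.

\begin{definition}
The network \eqref{eq:net} is \emph{$n$-filling} if $\psi_k(\Theta)=\R^{n\times q}$ for general $S\in\R^{n\times p}$. For $k=2$ and $q=1$, the \emph{capacity} $\capa(p,d)$ is the largest such $n$, and the \emph{generic width} $d_{\mathrm{gen}}(n,p)$ is the least $d$ with $\capa(p,d)\ge n$.
\end{definition}

For an $n$-filling network and a general sample, the infimum in \eqref{eq:erm} is zero and is attained for all responses. An $n$-filling network is also $(n-1)$-filling, because a general sample can be extended by one point so as to avoid a given hypersurface. Filling is in principle stronger than density. For $k=2$ and $q=1$ the two agree, as $\psi_2(\Theta)$ is then closed \cite{LRG}.

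The parameter count gives the following familiar obstruction.

\begin{proposition}\label{prop:count}
For every $S$, the set $\psi_k(\Theta)$ is nowhere dense if $nq>m$, and $\psi_2(\Theta)$ is nowhere dense if $nq>d(p+q)+q$. In particular, $\capa(p,d)\le d(p+1)+1$.
\end{proposition}

\begin{proof}
The map $\psi_k$ is semialgebraic, so its image has dimension at most $m$. For $k=2$, positive homogeneity of $\sigma$ lets us take the incoming weights and bias of each hidden neuron to form a unit vector. This leaves $d(p+q)+q$ parameters.
\end{proof}

Our lower bounds come in three steps. In Section~\ref{sec:null} we show that it is enough to fit the \emph{zero} response with mutually orthogonal neurons. In Section~\ref{sec:BU} we prove the topological theorems that produce such a fit, and in Section~\ref{sec:two} we deduce the results for two layers. Deep networks are treated in Section~\ref{sec:deep}.

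\section{Geometry of a null network}\label{sec:null}

Let $d=2\ell+1$ with $\ell\ge1$. For $w=(w_0,w_1,\dots,w_{2\ell})\in(\R^p)^d$ put
\begin{equation}\label{eq:fw}
f_w(x)=w_0^\tp x+\sum_{j=1}^{2\ell}(-1)^j\,\lvert w_j^\tp x\rvert .
\end{equation}
On any finite sample, $f_w$ agrees with a two-layer network of width $d$. Indeed $\lvert z\rvert=2\sigma(z)-z$, and the sum $a^\tp x$ of all the linear terms equals $\sigma(a^\tp x+K)-K$ on the sample when $K$ is large.

\begin{definition}[Null network]
We call $w$ a \emph{null network} on $S$ if
\begin{enumerate}[\upshape (i)]
\item $f_w(s_i)=0$ for $i=1,\dots,n$;
\item $w_0,w_1,\dots,w_{2\ell}$ are pairwise orthogonal;
\item $w_{2a-1}\ne0$ and $w_{2a}\ne0$ for some $a\in\{1,\dots,\ell\}$.
\end{enumerate}
\end{definition}

Conditions (ii) and (iii) exclude the trivial way of fitting zero, in which the neurons cancel in pairs. The next result is a variant of the parametric transversality argument. We move the sample, follow the null network, and use its velocity as a perturbation of the weights.

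\begin{proposition}\label{prop:null}
If a general $S\in\R^{n\times p}$ has a null network, then $\capa(p,2\ell+1)\ge n$.
\end{proposition}

\begin{proof}
The pairs $(S,w)$ with $w$ a null network on $S$ form a semialgebraic set. By semialgebraic choice and $C^1$ cell decomposition \cite[Chapters~6 and~7]{vdD}, we may select a null network $w(S)$ so that, near a general $S$, the map $w(\cdot)$ is $C^1$ and all the signs
\[
\epsilon_{ij}=\sgn\bigl(w_j(S)^\tp s_i\bigr)\in\{-1,0,1\},\qquad 1\le i\le n,\quad 1\le j\le2\ell,
\]
are constant. Here we use that a semialgebraic set with empty interior lies in an algebraic hypersurface. Fix such an $S$ and put
\[
g_i=w_0+\sum_{j=1}^{2\ell}(-1)^j\epsilon_{ij}w_j .
\]
In a neighborhood of $S$ we have the identities $g_i^\tp s_i=0$ for all $i$, and $w_j^\tp s_i=0$ whenever $\epsilon_{ij}=0$. Differentiating in an arbitrary direction $(\dot s_1,\dots,\dot s_n)$ gives
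\[
\dot g_i^\tp s_i=-g_i^\tp\dot s_i,\qquad\qquad \dot w_j^\tp s_i=-w_j^\tp\dot s_i\quad\text{if }\epsilon_{ij}=0 .
\]
For large $K$, the number $(Kw_j+\dot w_j)^\tp s_i$ has sign $\epsilon_{ij}$ whenever $\epsilon_{ij}\neq0$. Hence, exactly,
\begin{align}
f_{Kw+\dot w}(s_i)&=Kg_i^\tp s_i+\dot g_i^\tp s_i+\sum_{j:\,\epsilon_{ij}=0}(-1)^j\lvert\dot w_j^\tp s_i\rvert\notag\\
&=-g_i^\tp\dot s_i+\sum_{j:\,\epsilon_{ij}=0}(-1)^j\lvert w_j^\tp\dot s_i\rvert.\label{eq:decouple}
\end{align}
The right side of \eqref{eq:decouple} involves only $\dot s_i$, so it remains to see that it takes every real value.

If $g_i\ne0$, then $g_i$ is orthogonal to each $w_j$ with $\epsilon_{ij}=0$, and we let $\dot s_i$ run over the multiples of $g_i$. If $g_i=0$, then orthogonality forces $\epsilon_{ij}w_j=0$, and so $\epsilon_{ij}=0$, for all $j$. With $a$ as in (iii), the multiples of $w_{2a}$ then give all nonnegative values and the multiples of $w_{2a-1}$ give all nonpositive values.
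\end{proof}

\section{Borsuk--Ulam theorems for products of spheres}\label{sec:BU}

Let $G=\{\pm1\}^{\ell+1}$, with coordinate characters $\alpha_1,\dots,\alpha_\ell,\tau$. It acts on the product of $\ell+1$ spheres
\[
\mathcal{X}=\Bigl\{(u_1,\dots,u_\ell,v_1,\dots,v_\ell)\in(\R^p)^{2\ell}:\ \lVert u_1\rVert=\dots=\lVert u_\ell\rVert=1,\ \ \sum_{a=1}^\ell\lVert v_a\rVert^2=1\Bigr\}
\]
by multiplying $u_a$ by $\alpha_a$ and $v_a$ by $\alpha_a\tau$. Let $W_0$ be the real representation $\bigoplus\chi\chi'$, where the sum is over unordered pairs of distinct characters from the list
\begin{equation}\label{eq:list}
\tau,\quad\alpha_1,\dots,\alpha_\ell,\quad\alpha_1\tau,\dots,\alpha_\ell\tau .
\end{equation}
It is a sum of $c=\ell(2\ell+1)$ nontrivial characters, and each $\alpha_a$ occurs as a factor in $4\ell-2$ of them. Put
\[
W_N=\tau^{\oplus N}\oplus W_0 .
\]
We want every continuous equivariant map $\mathcal X\to W_N$ to have a zero, for $N$ close to $\dim\mathcal X=2\ell p-\ell-1$. As usual \cite{FH}, it suffices to show that an Euler class is nonzero.

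We begin with a computation over $\Z$. For positive integers $\mu,\mu'$ consider the graded ring
\[
A=\Z[X_1,\dots,X_\ell,Y]\Big/\Bigl(X_1^\mu,\dots,X_\ell^\mu,\ \prod_{a=1}^\ell(Y-X_a)^{\mu'}\Bigr).
\]
It has a basis of monomials $X^jY^e$ with $j_a<\mu$ and $e<\ell\mu'$, and its top degree is
\[
L=\ell(\mu-1)+\ell\mu'-1 .
\]
Let $\int:A\to\Z$ take the coefficient of the basis monomial of degree $L$. Since $A$ is obtained from $\Z$ by repeatedly adjoining a root of a monic polynomial, the pairing $(P,Q)\mapsto\int PQ$ is perfect over $\Z$.

\begin{lemma}\label{lem:dual}
Let $0\le r<\min(\mu,\mu')$ and $i\in\{0,\dots,r\}^\ell$. There is an integral form $P_i$ of degree $\ell r$ such that, for every monomial $X^jY^e$ of degree $L-\ell r$ with $j\in\{0,\dots,r\}^\ell$,
\[
\int P_i\,X^jY^e=\begin{cases}C_i&\text{if }j=i,\\0&\text{if }j\ne i,\end{cases}
\qquad\text{where}\quad C_i=\prod_{a=1}^\ell\binom{\mu'-r+\mu-2-i_a}{\mu-1-i_a}.
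\]
\end{lemma}

\begin{proof}
In the remainder of $Y^e$ modulo $\prod_a(Y-X_a)^{\mu'}$, the coefficient of $Y^{\ell\mu'-1}$ is the part of degree $e-\ell\mu'+1$ of the series $\prod_a(1-X_a)^{-\mu'}$. So for a form $Q$ of degree $L$,
\[
\int Q=\bigl[X_1^{\mu-1}\cdots X_\ell^{\mu-1}\bigr]\ Q(X,1)\prod_{a=1}^\ell(1-X_a)^{-\mu'},
\]
where brackets extract a coefficient. Put $M=\mu'-r\ge1$ and $J=\{\mu-1-r,\dots,\mu-1\}$. It suffices to find, for each $s_0\in J$, a polynomial $P\in\Z[x]$ of degree at most $r$ with
\begin{equation}\label{eq:onevar}
[x^s]\,P(x)(1-x)^{-\mu'}=\binom{M-1+s}{s}\,\mathbf 1_{s=s_0},\qquad s\in J .
\end{equation}
Indeed, we then take $s_0=\mu-1-i_a$ in the variable $X_a$, multiply over $a$, and homogenize with $Y$.

The functions $s\mapsto\binom{M+s+b-1}{b}$, $0\le b\le r$, are integer-valued polynomials with leading terms $s^b/b!$. They therefore form a $\Z$-basis of the integer-valued polynomials of degree at most $r$. Such polynomials take arbitrary integer values on $r+1$ consecutive integers. So there are $\lambda_b\in\Z$ with $\sum_b\lambda_b\binom{M+s+b-1}{b}=\mathbf 1_{s=s_0}$ on $J$. Set
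\[
P(x)=\sum_{b=0}^r\lambda_b\binom{M+b-1}{b}(1-x)^{r-b}.
\]
Then \eqref{eq:onevar} follows from $[x^s](1-x)^{-M-b}=\binom{M+b-1+s}{s}$ and the identity
\[
\binom{M+b-1}{b}\binom{M+b-1+s}{s}=\binom{M-1+s}{s}\binom{M+s+b-1}{b}.\qedhere
\]
\end{proof}

When the numbers $C_i$ are odd, ordinary cohomology is enough. Parity arguments of this kind are familiar from the study of real matrices of low rank \cite{FFL} and of $k$-regular maps \cite{Chisholm,CH}.

\begin{theorem}[Borsuk--Ulam theorem I]\label{thm:BU1}
Let $\mu$ be a power of two with $4\ell<\mu\le p-4\ell-1$. If $0\le N\le2\ell\mu-c-1$, then every continuous equivariant map $\mathcal X\to W_N$ has a zero.
\end{theorem}

\begin{proof}
Let $r=4\ell$ and $\mu'=\mu+r+1\le p$. Restrict to the part of $\mathcal X$ where $u_a\in\R^\mu$ and $v_a\in\R^{\mu'}$. In $H^*(BG;\F_2)=\F_2[X_1,\dots,X_\ell,Y]$, the Euler classes of the $\ell+1$ spheres are the relations defining $A$. They form a regular sequence, so the Gysin sequences identify the equivariant cohomology of the product with $A/2A$.

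The Euler class of $W_N$ is $Y^N\Delta$, where $\Delta$ is a nonzero form of degree $c$ that has degree at most $r$ in each $X_a$. Choose a monomial $X^iY^e$ of $\Delta$. Each factor of $C_i$ is $\binom{\mu+s}{s}$ for some $0\le s<\mu$, and is odd by Lucas' theorem. By Lemma~\ref{lem:dual},
\[
\int P_i\,Y^{L-\ell r-c}\Delta=1\quad\text{in }\F_2 .
\]
Since $L-\ell r-c=2\ell\mu-c-1\ge N$, the Euler class is nonzero.
\end{proof}

For other dimensions the $C_i$ are usually even, but they are divisible by only $O(\ell\log p)$ factors of two. We exploit this by replacing $\F_2[X,Y]$ with a regular local ring of characteristic zero that has $\F_2[X,Y]$ as its associated graded ring. In that ring, a factor of two costs a number of degrees that does not depend on $p$.

Let $E$ be Morava $E$-theory of height $h=\ell+1$ at the prime two, with residue field $\F_2$. We use the following standard facts; see \cite{Rezk} for (E1) and (E2), and \cite[Section~5]{HKR} for (E3).
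\begin{enumerate}[\upshape (E1)]
\item $E$ is an even, two-periodic, complex-oriented multiplicative cohomology theory. Its coefficient ring $E^0$ is a power series ring in $h-1$ variables over the $2$-adic integers, and so has dimension $h$.
\item For its formal group law $F$, the series $[2](x)=x+_Fx=2x+\cdots$ is a unit times a monic polynomial $g(x)$ of degree $2^h$. The lower coefficients of $g$ generate the maximal ideal of $E^0$.
\item Write $e(\chi)\in E^0(BG)$ for the Euler class of the complexification of a character $\chi$, and put $x_a=e(\alpha_a)$ and $y=e(\tau)$. Then $e(\chi\chi')=e(\chi)+_Fe(\chi')$, $E^1(BG)=0$, and
\[
R\coloneqq E^0(BG)=E^0[x_1,\dots,x_\ell,y]/\bigl(g(x_1),\dots,g(x_\ell),g(y)\bigr).
\]
\end{enumerate}
Let $\delta=\prod_{\chi\ne1}e(\chi)\in R$. The ring $D$ in the next lemma is Drinfeld's ring of level structures, and its regularity is his theorem \cite[Section~4]{Drinfeld}; see also \cite{Strickland}. We include the short proof. The \emph{order} of a nonzero element of a local ring with maximal ideal $\mathfrak m$ is the largest $j$ such that it lies in $\mathfrak m^j$, and its \emph{initial form} is its class in $\mathfrak m^j/\mathfrak m^{j+1}$.

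\begin{lemma}\label{lem:drinfeld}
There is an ideal $\mathfrak a\subset R$ with $\delta\mathfrak a=0$ such that $D=R/\mathfrak a$ is a regular local ring with residue field $\F_2$ and regular parameters $x_1,\dots,x_\ell,y$. In $D$, each $e(\chi)$ with $\chi\ne1$ has order one, and both $\delta$ and $2$ have order $2^h-1$.
\end{lemma}

\begin{proof}
Let $\Omega$ be an algebraic closure of the fraction field of $E^0$. The algebra $E^0[x]/(g)$ defines a finite commutative group scheme killed by two, and group schemes in characteristic zero are reduced. So the roots of $g$ in $\Omega$ are distinct and form a group $\Gamma\cong(\Z/2)^h$ with identity element $0$. An $E^0$-algebra map $\rho:R\to\Omega$ is the same as a homomorphism $\chi\mapsto\rho(e(\chi))$ from the character group of $G$ to $\Gamma$. These maps separate the elements of $R$, because $R$ is free over $E^0$ and $R\otimes\Omega$ is reduced.

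Let $\mathfrak a$ be the intersection of the kernels of those $\rho$ that correspond to isomorphisms. Every other $\rho$ kills $\delta$, so $\delta\mathfrak a=0$. The ring $D$ is local with residue field $\F_2$. It is a finite extension of $E^0$, so it has dimension $h$. Moreover
\begin{equation}\label{eq:split}
g(x)=\prod_\chi\bigl(x-e(\chi)\bigr)\quad\text{in }D[x],
\end{equation}
since this holds under each $\rho$ used to define $\mathfrak a$. Every $e(\chi)$ lies in the ideal $(x_1,\dots,x_\ell,y)$. By \eqref{eq:split} and (E2), this ideal contains the maximal ideal of $E^0$, so it is the maximal ideal of $D$. As it has $h$ generators, $D$ is regular.

For $\chi\ne1$, the initial form of $e(\chi)$ is a nonzero linear form. Hence $\delta$ has order $2^h-1$. Comparing the coefficients of $x$ in \eqref{eq:split} shows that $2$ is a unit times $\delta$.
\end{proof}

Euler classes are zero divisors in $R$, so the Gysin sequences no longer give a quotient ring. The next lemma shows that they do so up to a fixed power of $\delta$.

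\begin{lemma}\label{lem:gysin}
Let $V_1,\dots,V_h$ be complex representations of $G$ whose Euler classes $e_1,\dots,e_h$ form a regular sequence in $D$. If $z\in R$ vanishes in the Borel equivariant $E$-cohomology of the product of unit spheres $S(V_1)\times\dots\times S(V_h)$, then
\[
\delta^bz\in(e_1,\dots,e_h),\qquad b=(3^h-1)/2 .
\]
\end{lemma}

\begin{proof}
Let $I_j=(e_1,\dots,e_j)\subset R$. Let $M_j$ be the sum of the equivariant $E$-cohomology groups of $S(V_1)\times\dots\times S(V_j)$ in degrees zero and one, so that $M_0=R$. First note that for $z\in R$,
\begin{equation}\label{eq:almost}
e_{j+1}z\in I_j\quad\Longrightarrow\quad\delta z\in I_j .
\end{equation}
Indeed, regularity of the sequence in $D$ gives $z\in I_j+\mathfrak a$, and $\delta\mathfrak a=0$.

Suppose that $\delta^s$ kills the kernel and the cokernel of $R/I_j\to M_j$. We show that $\delta^{3s+1}$ does the same for $j+1$. Starting from $s=0$ at $j=0$, this proves the lemma. We use the exact Gysin sequence
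\[
M_j\xrightarrow{\,e_{j+1}\,}M_j\longrightarrow M_{j+1}\xrightarrow{\ \partial\ }M_j\xrightarrow{\,e_{j+1}\,}M_j .
\]

If $z\in R$ vanishes in $M_{j+1}$, then its image in $M_j$ is $e_{j+1}\omega$ for some $\omega$. The class $\delta^s\omega$ comes from some $z'\in R$. Then $\delta^sz-e_{j+1}z'$ vanishes in $M_j$, and so $\delta^{2s}z\in I_{j+1}$.

If $\omega\in M_{j+1}$, then $\delta^s\partial\omega$ comes from some $z'\in R$, and $e_{j+1}z'$ vanishes in $M_j$. Thus $\delta^se_{j+1}z'\in I_j$, and $\delta^{s+1}z'\in I_j$ by \eqref{eq:almost}. It follows that $\partial(\delta^{2s+1}\omega)=0$. So $\delta^{2s+1}\omega$ comes from $M_j$, and $\delta^{3s+1}\omega$ comes from $R$.
\end{proof}

We can now prove the main topological result, which holds in every dimension.

\begin{theorem}[Borsuk--Ulam theorem II]\label{thm:BU2}
There is an absolute constant $C$ such that, if $p\ge2$ and
\[
0\le N\le2\ell p-C\,7^\ell\log p,
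\]
then every continuous equivariant map $\mathcal X\to W_N$ has a zero.
\end{theorem}

\begin{proof}
Put $\mu=\mu'=\lfloor p/2\rfloor$, let $b$ be as in Lemma~\ref{lem:gysin}, and set
\[
\kappa=\ell\lfloor\log_2p\rfloor,\qquad r=(2^h-1)(\kappa+b)+c .
\]
Choose the absolute constant $C$ so that $6(\ell+1)r\le C\,7^\ell\log p$. Since $2L\ge2\ell p-4\ell-2$, the hypothesis on $N$ gives
\begin{equation}\label{eq:room}
r<p/3\le\mu,\qquad N'\coloneqq\lceil N/2\rceil\le L-(\ell+1)r .
\end{equation}

Suppose that some equivariant map has no zero. Restrict it to $u_a,v_a\in\R^{2\mu}=\mathbb C^\mu$, and embed $W_N$ in the complex representation $W_{N'}\otimes\mathbb C$. The Euler class of the latter then vanishes on the product of spheres. This class is $y^{N'}\Delta$, where $\Delta$ is a product of $c$ classes $e(\chi)$ with $\chi\ne1$.

Since $\alpha_a=\alpha_a^{-1}$, we have $e(\alpha_a\tau)=y-_Fx_a$, which is a unit times $y-x_a$. So the Euler classes of the spheres are, up to units,
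\begin{equation}\label{eq:gens}
x_1^\mu,\ \dots,\ x_\ell^\mu,\quad\prod_{a=1}^\ell(y-x_a)^\mu .
\end{equation}
They form a system of parameters of the regular ring $D$, and hence a regular sequence. Let $I\subset D$ be the ideal they generate. Lemma~\ref{lem:gysin} gives
\begin{equation}\label{eq:inI}
\delta^b\Delta\,y^{N'}\in I .
\end{equation}

The associated graded ring of $D$ is $\F_2[X_1,\dots,X_\ell,Y]$. The initial forms of \eqref{eq:gens} form a regular sequence there, so they generate the ideal of all initial forms of elements of $I$ \cite[Proposition~2.1]{VV}. Thus the initial form of any element of $I$ vanishes in $A/2A$. Also, $X_a\mapsto x_a$ and $Y\mapsto y$ define a ring homomorphism $A\to D/I$.

By Lemma~\ref{lem:drinfeld}, the element $\eta=2^\kappa\delta^b\Delta$ of $D$ has order exactly $r$. Choose a monomial $X^iY^{r-\lvert i\rvert}$ of its initial form $\bar\eta$. As $r<\mu$, the monomials of degree $r$ are a basis of the degree $r$ part of $A$. The pairing on $A$ is perfect, so there is an integral form $Z$ of degree $L-r$ that pairs to one with the chosen monomial and to zero with the others. By Lemma~\ref{lem:dual},
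\[
C_i\,Z=Y^{L-(\ell+1)r}P_i\quad\text{in }A,
\]
since both sides have the same pairing with every monomial of degree $r$. By \eqref{eq:room} the right side is a multiple of $Y^{N'}$. Hence \eqref{eq:inI} gives
\[
C_i\,\delta^b\Delta\,Z(x,y)\in I .
\]

The integer $C_i$ is a product of $\ell$ nonzero binomial coefficients with upper entries at most $p$. By Kummer's theorem, each has $2$-adic valuation at most $\lfloor\log_2p\rfloor$. Odd integers are units in $D$, so $C_i$ divides $2^\kappa$ in $D$. Therefore $\eta\,Z(x,y)\in I$. The initial form of this element is $\bar\eta Z$, and $\int\bar\eta Z=1$ in $\F_2$. This is a contradiction.
\end{proof}

For $\ell=1$, and apart from the summand $W_0$, Theorem~\ref{thm:BU2} concerns axial maps of real projective spaces. That case is known with better constants from the nonimmersion theorem of Davis \cite{Davis}, which builds on work of Astey \cite{Astey}. The idea of using a complex-oriented theory to detect even binomial coefficients is theirs. The immersions constructed by Milgram \cite{Milgram} show that a logarithmic loss does occur for $\ell=1$. The new point is the case of arbitrary $\ell$, together with the extra equations $W_0$.

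\section{Generic rank of two-layer neural networks}\label{sec:two}

The link between the last two sections is that the function $\lvert u^\tp x+v^\tp x\rvert-\lvert u^\tp x-v^\tp x\rvert$ uses two neurons, has $2p$ parameters, and is odd in $u$ and in $v$ separately.

\begin{lemma}\label{lem:link}
If every continuous equivariant map $\mathcal X\to W_N$ has a zero, then $\capa(p,2\ell+1)\ge p+N$.
\end{lemma}

\begin{proof}
Let $n=p+N$, and let $S$ be any sample with $s_1,\dots,s_p$ linearly independent. For $(u,v)\in\mathcal X$ put
\[
w_{2a}=\lVert v_a\rVert u_a+v_a,\qquad w_{2a-1}=\lVert v_a\rVert u_a-v_a,\qquad a=1,\dots,\ell .
\]
Let $w_0$ be the unique vector for which $f_w(s_1)=\dots=f_w(s_p)=0$. All these vectors depend continuously on $(u,v)$.

Under $G$, the function $\lvert w_{2a}^\tp x\rvert-\lvert w_{2a-1}^\tp x\rvert$ is multiplied by $\alpha_a\cdot\alpha_a\tau=\tau$. Hence $w_0$ and $f_w$ are also multiplied by $\tau$. The vectors $w_0,u_1,\dots,u_\ell,v_1,\dots,v_\ell$ thus transform by the characters \eqref{eq:list}. Their pairwise inner products, together with $f_w(s_{p+1}),\dots,f_w(s_n)$, define an equivariant map $\mathcal X\to W_N$.

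At a zero of this map, $f_w$ vanishes on the sample and $w_0,u_1,\dots,v_\ell$ are pairwise orthogonal. Also $w_{2a}^\tp w_{2a-1}=\lVert v_a\rVert^2-\lVert v_a\rVert^2=0$, so $w_0,\dots,w_{2\ell}$ are pairwise orthogonal. Finally $\lVert w_{2a}\rVert=\lVert w_{2a-1}\rVert=\sqrt2\,\lVert v_a\rVert$, which is nonzero for some $a$. So $w$ is a null network on $S$, and Proposition~\ref{prop:null} applies.
\end{proof}

\begin{theorem}[Capacity of two-layer neural network I]\label{thm:two1}
There is an absolute constant $C$ such that, for all $p\ge2$ and all odd $d$,
\[
dp-C\,3^d\log p\le\capa(p,d)\le d(p+1)+1 .
\]
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop:count}. One neuron realizes every affine function on a finite sample, so $\capa(p,d)\ge p+1$. This settles $d=1$, as well as the cases where the left side is at most $p$. Otherwise write $d=2\ell+1$, and combine Theorem~\ref{thm:BU2} with Lemma~\ref{lem:link}, using $7^\ell\le3^d$.
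\end{proof}

For even $d$ one may leave a neuron unused. So the generic width exceeds the value predicted by the parameter count by at most two.

\begin{corollary}[Generic width]\label{cor:width}
Let $p$ be sufficiently large, let $2\le n\le\frac12p\log_2p$, and put $d_*=\lceil(n-1)/(p+1)\rceil$. Then
\[
d_*\le d_{\mathrm{gen}}(n,p)\le d_*+2 .
\]
With $q$ outputs, the least width of an $n$-filling two-layer network lies between $q(n-1)/(p+q)$ and $q(d_*+2)$.
\end{corollary}

\begin{proof}
The lower bounds follow from Proposition~\ref{prop:count}. Let $d$ be the odd member of $\{d_*+1,d_*+2\}$. Then $dp-n\ge p-d_*-1$, while $3^d\log p=O(p^{4/5})$. So Theorem~\ref{thm:two1} applies. For $q$ outputs, use separate hidden neurons for each output.
\end{proof}

Near a power of two, the exponential dependence on the width disappears.

\begin{theorem}[Capacity of two-layer neural network II]\label{thm:two2}
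Let $d$ be odd, and let $\mu$ be a power of two with $2d\le\mu\le p-2d$. Then
\[
\capa(p,d)\ge d\mu-d^2/2 .
\]
In particular, if $p=(1+o(1))\mu$, then $\capa(p,d)=(1+o(1))\,dp$ uniformly in such $d$.
\end{theorem}

\begin{proof}
The case $d=1$ is clear. For $d=2\ell+1\ge3$, Theorem~\ref{thm:BU1} and Lemma~\ref{lem:link} give
\[
\capa(p,d)\ge p+(d-1)\mu-d(d-1)/2-1\ge d\mu-d^2/2 .
\]
The last assertion follows from Proposition~\ref{prop:count}, since $d\le(p-\mu)/2=o(p)$.
\end{proof}

\section{Generic rank of $k$-layer neural networks}\label{sec:deep}

A second hidden layer can confine a group of first-layer neurons to one part of the sample. This lets us apply Theorem~\ref{thm:two1} to groups of bounded size, and it removes all restrictions relating $d$ to $p$. The later layers are filled by an explicit construction. Its arrangement of the sample into cells, with one neuron serving one point of each cell, follows an idea used in \cite{DDFHP,YSJ}.

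We need one result of Daubechies, DeVore, Foucart, Hanin, and Petrova \cite[Theorem~3.1]{DDFHP}: for $r\ge8$, a continuous piecewise linear function on a compact interval with at most $N\ge1$ breakpoints is computed by a ReLU network of width $r$ with
\begin{equation}\label{eq:DDFHP}
2\left\lceil\frac{N}{(r-2)\lfloor(r-2)/6\rfloor}\right\rceil
\end{equation}
hidden layers.

\begin{theorem}[Capacity of $k$-layer neural network]\label{thm:deep}
For all $q\ge1$ and $0<\varepsilon<1$ there is a constant $C=C(q,\varepsilon)$ with the following property. For all $p\ge1$, $k\ge3$, and $d\ge C$, the network \eqref{eq:net} is $n$-filling whenever
\[
nq\le(1-\varepsilon)m-Cd^2 .
\]
\end{theorem}

\begin{proof}
Let $S$ be general. The first coordinate $\xi$ takes distinct values on the sample, and we order the points by it. The set $\psi_k(\Theta)$ is invariant under scaling and under adding a constant to all entries. So we may assume that all entries of the responses are positive and as small as we wish. A quantity $z$ can be carried through a layer by one neuron, since $z=\sigma(z+K)-K$ on the sample for large $K$. Below, $C_1,C_2,C_3$ depend only on $q$ and $\varepsilon$.

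\emph{Step 1: the first two hidden layers.} Fix an odd $d_0$ with $d_0/(d_0+2)\ge1-\varepsilon/4$. By Theorem~\ref{thm:two1} there is $p_0=p_0(\varepsilon)$ such that
\[
n_0\coloneqq\capa(p,d_0)\ge(1-\varepsilon/4)d_0p\qquad\text{for }p\ge p_0 .
\]
Put $J=\lfloor(d-1)/(q(d_0+2))\rfloor$, and divide the first $Jn_0$ points into $J$ runs of $n_0$ consecutive points. Since $S$ is general, so is each of its subsamples.

For each run and each output coordinate, use $d_0$ first-layer neurons to compute a function $f$ that takes the required values on the run. Let $[\xi_-,\xi_+]$ be the interval spanned by the run. Two more neurons compute $\sigma(\xi_--\xi)$ and $\sigma(\xi-\xi_+)$. For large $K$, the second-layer neuron
\[
\sigma\bigl(f-K\sigma(\xi_--\xi)-K\sigma(\xi-\xi_+)\bigr)
\]
takes the required values on the run and vanishes on the rest of the sample. One neuron in each of the two layers is left to carry $\xi$. For large $d$ and $p\ge p_0$, we have now fitted $qJn_0\ge(1-\varepsilon)pd$ values. So for every $p$ we have fitted at least $(1-\varepsilon)pd-p_0d$ values.

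\emph{Step 2: indexing the remaining points.} Let $r=d-q-6$. Suppose that $Br^2$ points remain, with $B\ge1$. Write their first coordinates, in increasing lexicographic order, as
\[
\xi_{bcj},\qquad 1\le b\le B,\quad 1\le c,j\le r .
\]
We call $b$ the block and $c$ the cell of the point. There are continuous piecewise linear functions $\beta,\gamma$ of $\xi$, each with at most $2Br$ breakpoints, that vanish on the points of Step~1 and satisfy $\beta(\xi_{bcj})=b$ and $\gamma(\xi_{bcj})=c$. By \eqref{eq:DDFHP}, they can be computed one after the other in at most $C_1(1+B/d)$ layers, using $r$ neurons per layer. In all layers after the second, we reserve $q+3$ neurons to carry $\xi,\beta,\gamma$ and the $q$ partial sums of the outputs.

\emph{Step 3: one block per layer.} Fix an output coordinate, with required values $t_{bcj}$. Define $r\times r$ matrices $H^b$ by
\[
H^b_{1c}=\xi_{bc1}-t_{bc1},\qquad
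H^b_{jc}=\tfrac12\bigl(\xi_{bc,j-1}+\xi_{bcj}+(-1)^j(t_{bcj}-t_{bc,j-1})\bigr),\quad j\ge2 .
\]
Since the responses are small and positive, $H^b_{1c}<\xi_{bc1}<H^b_{2c}<\dots<H^b_{rc}<\xi_{bcr}$. The function
\begin{equation}\label{eq:saw}
x\longmapsto\sigma(x-H^b_{1c})+2\sum_{j=2}^r(-1)^{j-1}\sigma(x-H^b_{jc})
\end{equation}
has slopes $1,-1,1,\dots$ after its successive breakpoints. By induction on $j$, it takes the value $t_{bcj}$ at $\xi_{bcj}$. For zero responses, $H^b$ is an invertible triangular matrix times the matrix $(\xi_{bcj})_{j,c}$, which is invertible for general $S$. So $H^b$ is invertible for small responses.

We use $B+2$ layers, numbered $0,\dots,B+1$. Let $\mathbf e_1,\dots,\mathbf e_r$ be the standard basis of $\R^r$, and let $\mathbf 1$ be their sum. For $0\le b\le B$ we maintain the following property: some affine function $\mathbf c_b$ of the outputs of layer $b$ equals $\mathbf e_\gamma$ on all points with $\beta>b$. For $b=0$ this is achieved by the $r$ neurons $\sigma(\gamma),\sigma(\gamma-1),\dots,\sigma(\gamma-r+1)$. Each layer $b$ also contains the two neurons $\sigma(\beta-b)$ and $\sigma(\beta-b-1)$.

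For $1\le b\le B$, let the $r$ main neurons of layer $b$ compute
\[
z=\sigma\bigl(\xi\mathbf 1-H^b\mathbf c_{b-1}+K\sigma(\beta-b)\mathbf 1\bigr).
\]
For large $K$, on points with $\beta>b$ this equals $\xi\mathbf 1-H^b\mathbf e_\gamma+K(\beta-b)\mathbf 1$. As $H^b$ is invertible, $\mathbf e_\gamma$ is an affine function of $z,\xi,\beta$ on those points, which gives $\mathbf c_b$. On block $b$, the sum $\zeta=z_1+2\sum_{j\ge2}(-1)^{j-1}z_j$ takes the required values, by \eqref{eq:saw}. One further neuron in layer $b+1$ computes
\[
\sigma\bigl(\zeta-K'\lvert\beta-b\rvert\bigr),\qquad\text{where }\lvert\beta-b\rvert=2\sigma(\beta-b)-(\beta-b).
\]
For large $K'$ it takes the required values on block $b$ and vanishes on the rest of the sample. We add it to the partial sum. Each layer uses at most $r+3+(q+3)=d$ neurons. We carry out this step once for each output coordinate.

\emph{Step 4: counting.} The construction needs at most $2+C_1(1+B/d)+q(B+2)$ hidden layers, and any further layers just carry the outputs. Take the largest $B\ge1$ for which this number is at most $k-1$. If there is none, put $B=0$ and omit Steps~2 and~3. For large $d$ we have $qB\ge(1-\varepsilon/2)k-C_2$ in both cases. The total number of values fitted is then
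\[
qJn_0+qBr^2\ge(1-\varepsilon)\bigl(pd+kd(d+1)\bigr)-C_3d^2 .
\]
By \eqref{eq:m}, $m\le pd+kd(d+1)$ when $d\ge q$, and the theorem follows.
\end{proof}

This answers the question of \cite{LMQ} asymptotically.

\begin{corollary}[Generic rank]\label{cor:rank}
Fix $q$ and $\varepsilon>0$, and let $d$ be sufficiently large. Let $k$ be the least number of layers for which $\psi_k(\Theta)$ is dense in $\R^{n\times q}$ for general $S\in\R^{n\times p}$. If $k\ge4$, then the number $m$ of weights of that network satisfies
\[
nq\le m\le(1+\varepsilon)nq+O_{q,\varepsilon}(d^2).
\]
The same holds with ``dense in'' replaced by ``equal to.''
\end{corollary}

\begin{proof}
The first inequality is Proposition~\ref{prop:count}. The network with $k-1\ge3$ layers has $m-d(d+1)$ weights and is not $n$-filling. Apply Theorem~\ref{thm:deep} to it, with $\varepsilon/(1+\varepsilon)$ in place of $\varepsilon$.
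\end{proof}

\section{Concluding remarks}

In the ranges covered here, the parameter count governs interpolation by ReLU networks on general samples. Below the count, almost no responses can be fitted. Slightly above it, all responses can be fitted, and so the nonexistence of best approximations found in \cite{LMQ} cannot occur. The results of Section~\ref{sec:two} hold with the same proofs for every activation $ax+b\lvert x\rvert$ with $b\ne0$, including the leaky ReLU, since these also realize \eqref{eq:fw} with $2\ell+1$ neurons.

Our results do not cover all two-layer networks, and the topological argument gives no efficient way to find the weights. The following questions remain open.
\begin{description}
\item[\emph{wide two-layer networks}:] is $\capa(p,d)=(1+o(1))\,dp$ whenever $p,d\to\infty$? We have proved this for $d\le\frac12\log_2p$ in every dimension, and for $d=o(p)$ in the dimensions of Theorem~\ref{thm:two2}. Orthogonal neurons cannot reach $d>p$.

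\item[\emph{even widths}:] does $\capa(p,d)/p$ tend to $d$ for a fixed even $d$? Theorem~\ref{thm:two1} places all limit points in $[d-1,d]$.

\item[\emph{general position}:] does Theorem~\ref{thm:two1} hold for every sample in which any $p+1$ points are affinely independent?
\end{description}

\end{document}
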